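\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sw}{\mathsf{w}}
\begin{document}

\title[Maximum Norm Estimates for Derivative Constraints]
{Sharp maximum norm estimates for a $C^1$ finite element method for one dimensional optimal control problems with derivative constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cubic Hermite method of Brenner, Sung and Wollner for a one dimensional elliptic optimal control problem with source term $f$ and constraint $y'\le\psi$, under Dirichlet or mixed boundary conditions. If $f,\psi'\in H^s$ with $0\le s\le1$, the discrete state converges in $W^{1,\infty}$ with the sharp order $s+\frac12$ on arbitrary meshes. The order is $2$ if $f$ and $\psi'$ are Lipschitz. If $f$ is only in $L_2$ and $\psi$ is only lower semicontinuous, and the constraint is strictly feasible, then $2N+1$ scalar minimizations involving the data alone produce a mesh with at most $4N+1$ elements with the following property. The elementwise mean of the discrete control has an $O(N^{-1})$ error in $L_\infty$, even if the optimal control is discontinuous, and the state it generates has an $O(N^{-2})$ error in $W^{1,\infty}$. Piecewise polynomials of fixed degree cannot improve either exponent for this class of data.
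\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Fix $\beta>0$ and $y_d,f\in L_2(I)$, where $I=(-1,1)$. We seek
\begin{equation}\label{eq:OCP}
(\bar y,\bar u)=\argmin\frac12\big[\|y-y_d\|_{L_2(I)}^2+\beta\|u\|_{L_2(I)}^2\big]
\end{equation}
among the pairs $(y,u)\in H^2(I)\times L_2(I)$ that satisfy
\begin{equation}\label{eq:Constraints}
-y''=u+f\quad\text{in }I,\qquad y'\le\psi\quad\text{on }[-1,1],
\end{equation}
and either the Dirichlet conditions $y(-1)=y(1)=0$ or the mixed conditions $y(-1)=y'(1)=0$. Both can be written as $y(-1)=\ell(y')=0$, where
\[
\ell(v)=\frac12\int_Iv\,dx\quad\text{(Dirichlet case)},\qquad
\ell(v)=v(1)\quad\text{(mixed case)}.
\]
Our standing assumption is that
\begin{equation}\label{eq:Data}
\psi:[-1,1]\to\R\ \text{ is lower semicontinuous and }\ \ell(\psi)>0.
\end{equation}
Except in Section~\ref{subsec:Adapted}, we also allow $\psi\in H^1(I)$ with $\psi(1)=0$ in the mixed case.

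\begin{remark}\label{rem:Slater}
A lower semicontinuous function on $[-1,1]$ is an increasing limit of Lipschitz functions. Under \eqref{eq:Data} we can therefore fix $\psi_0\in H^1(I)$ with $\psi_0\le\psi$ and $\sigma:=\ell(\psi_0)>0$. In the additional mixed case we take $\psi_0=\psi$ and $\sigma=0$.
\end{remark}

Brenner, Sung and Wollner \cite{BSW1} discretized this problem by cubic Hermite elements, with the constraint imposed at the nodes. On quasi-uniform meshes they proved \cite[Theorems~3.1 and 3.3]{BSW1}
\begin{equation}\label{eq:Known}
|\bar y-\bar y_h|_{H^1(I)}+\|\bar u-\bar u_h\|_{L_2(I)}\le Ch^s.
\end{equation}
Here $s=\frac12-\epsilon$ in the Dirichlet case, if $f,\psi'\in H^{\frac12-\epsilon}(I)$ for all $\epsilon>0$, and $s=1$ in the mixed case, if $f,\psi'\in H^1(I)$. In \cite{BSW2} they obtained $s=1$ in the Dirichlet case as well when $f,\psi'\in H^1(I)$. These are the best estimates for the method that we know of. Both papers report faster convergence of the state in experiments, without proving a general estimate that accounts for it.

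Gradient constraints in higher dimensions are studied in \cite{CF,DGH,OW,PS}. For state constrained ordinary differential equations, Lipschitz stability is treated in \cite{DH}, and methods of order greater than one for smooth data and regular contact sets can be found in \cite{Hager,TM}. For second order obstacle problems, maximum norm estimates based on comparison principles go back to \cite{Baiocchi,Nitsche}, and Christof and Meyer \cite{CM} showed that an $H^2$ obstacle does not guarantee second order convergence in $L_2$.

We improve \eqref{eq:Known} in two ways, for both boundary conditions. First, if $f,\psi'\in H^s(I)$ with $0\le s\le 1$, then on every mesh
\begin{equation}\label{eq:New1}
\|\bar y-\bar y_h\|_{W^{1,\infty}(I)}\le Ch^{s+\frac12},\qquad
\|\bar u-\bar u_h\|_{L_2(I)}\le Ch^s,
\end{equation}
and the exponent $s+\frac12$ is sharp. This is a special case of Theorem~\ref{thm:Arbitrary}, which also bounds the control error in $L_p$ for $1<p\le\infty$.

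Second, the loss of accuracy caused by rough data can be avoided. Assume only \eqref{eq:Data} and $y_d,f\in L_2(I)$. Let $u_h^*$ be the elementwise mean of $\bar u_h$, and let $y_h^*$ be the state generated by $u_h^*$. Theorem~\ref{thm:Adapted} gives a mesh with at most $4N+1$ elements, determined from the data by $2N+1$ exact scalar minimizations, on which
\begin{equation}\label{eq:New2}
\|\bar y-y_h^*\|_{W^{1,\infty}(I)}\le CN^{-2},\qquad
\|\bar u-u_h^*\|_{L_\infty(I)}\le CN^{-1}.
\end{equation}
For the Dirichlet data of \cite{BSW1}, the order $\frac12-\epsilon$ in \eqref{eq:Known} is thus raised to $2$ for the state and to $1$ for the control, in stronger norms. Nothing is assumed about the active set, and $\bar u$ may have jumps.

Section~\ref{sec:Continuous} establishes stability with respect to the bound $\psi$. In Section~\ref{sec:Discrete} we identify $\bar y_h$ as the Hermite interpolant of the exact solution of a perturbed problem and deduce the error estimates. Lower bounds are proved in Section~\ref{sec:Sharp}, and Section~\ref{sec:Conclusion} discusses the scope of the results. The appendix derives the optimality conditions used in Section~\ref{sec:Continuous}.

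We write $\|\cdot\|_p$ for the norm of $L_p(I)$, $(\cdot,\cdot)$ for the inner product of $L_2(I)$, and $v_+=\max(v,0)$. Unless stated otherwise, $C$ depends only on $\beta$, $\|y_d\|_2$, $\|f\|_2$, $\|\psi_0'\|_2$, $\sigma$ and the parameters shown as subscripts. It never depends on the mesh.

\section{The Continuous Problem}\label{sec:Continuous}
Set
\[
V=\{y\in H^2(I):y(-1)=\ell(y')=0\},\qquad W=\{v\in H^1(I):\ell(v)=0\},
\]
and $(Sv)(x)=\int_{-1}^xv\,dt$. The maps $S:W\to V$ and $v\mapsto v':W\to L_2(I)$ are isomorphisms. Every $v\in W$ has a zero, so that
\begin{equation}\label{eq:Poincare}
\|v\|_\infty\le\|v'\|_1\quad\forall\,v\in W,\qquad
\|z\|_2\le(4/\pi)^2\|z''\|_2\le2\|z''\|_2\quad\forall\,z\in V.
\end{equation}
The optimal state is the unique minimizer of
\[
J(y)=\tfrac12\big[\|y-y_d\|_2^2+\beta\|y''+f\|_2^2\big]
\]
on the closed convex set $K=\{y\in V:y'\le\psi\}$, which contains $y_0=S(\psi_0-\sigma)$.

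As in \cite{BSW1,BSW2} we pass to the derivative of the state. We also absorb $f$ into the bound. Let $F\in W$ satisfy $F'=f$, and put
\[
g=\psi+F,\qquad r_d=y_d+SF,\qquad \bar w=\bar y'+F.
\]
Then $\bar u=-\bar w'$ and $\bar w=\sw(g,r_d)$, where
\[
\sw(G,r)=\argmin_{w\in W,\;w\le G}\big[\|Sw-r\|_2^2+\beta\|w'\|_2^2\big].
\]

For $r\in L_2(I)$ let $Tr$ be the solution $Q$ of
\[
\beta Q'''=r,\qquad \ell(Q'')=Q'(-1)=\ell(Q)=0.
\]
Two integrations by parts give $\beta((Tr)',v')=(r,Sv)$ for all $v\in W$, and \eqref{eq:Poincare} gives
\begin{equation}\label{eq:T}
\max\big(\tfrac12\|Tr\|_\infty,\|(Tr)'\|_\infty,\|(Tr)''\|_\infty\big)\le3\beta^{-1}\|r\|_2.
\end{equation}
Hence a function $w\in W$ with $w\le G$ equals $\sw(G,r)$ if and only if
\begin{equation}\label{eq:VI}
(w'-Q',v'-w')\ge0\quad\forall\,v\in W,\ v\le G,\qquad\text{where }Q=T(r-Sw).
\end{equation}

\subsection{An Obstacle Problem}
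For $\Lambda>0$ let $\cG_\Lambda$ consist of the $G\in H^1(I)$ such that $\|G'\|_2\le\Lambda$ and
\[
\ell(G)\ge1/\Lambda\quad\text{(Dirichlet case)},\qquad \ell(G)\ge0\quad\text{(mixed case)}.
\]
For $G\in\cG_\Lambda$ let $E(G)$ minimize $\|v'\|_2$ over $\{v\in W:v\le G\}$. Comparison with $G-\ell(G)$ shows that $\|E(G)'\|_2\le\Lambda$. Condition \eqref{eq:VI} now reads
\begin{equation}\label{eq:FixedPoint}
w=Q+E(G-Q),\qquad Q=T(r-Sw).
\end{equation}

Let $Z=H^1(I)$ in the Dirichlet case and $Z=W$ in the mixed case, and let $q(x)=(x+1)^2/2$. The next lemma is proved in Appendix~\ref{app:KKT}. The scalar multiplier in it was used in \cite{BSW2}.

\begin{lemma}\label{lem:Structure}
Let $G\in\cG_\Lambda$, $v=E(G)$ and $\cA=\{x\in[-1,1]:v(x)=G(x)\}$. There is a number $\lambda\ge0$, equal to $0$ in the mixed case, such that
\begin{equation}\label{eq:Multiplier}
(v',z'-v')\ge\lambda\int_I(z-v)\,dx\qquad\forall\,z\in Z,\ z\le G.
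\end{equation}
The function $\varphi=v+\lambda q$ is convex, and it is affine on each component of $[-1,1]\setminus\cA$. We have $\varphi'\ge0$, with equality on a component that contains $-1$. In the Dirichlet case we also have $\varphi'\le2\lambda$, with equality on a component that contains $1$.
\end{lemma}

\begin{lemma}\label{lem:E}
Let $G_1,G_2\in\cG_\Lambda$, $D=G_1-G_2$ and $e=E(G_1)-E(G_2)$, and let $\lambda_1,\lambda_2$ be the corresponding multipliers. Then
\begin{equation}\label{eq:ESup}
\|e\|_\infty+|\lambda_1-\lambda_2|\le C_\Lambda\|D\|_\infty.
\end{equation}
If in addition $D(1)=0$ in the mixed case, then
\begin{equation}\label{eq:ELp}
\|e'\|_p\le C_{\Lambda,p}\|D\|_{W^{1,p}(I)}\qquad\text{for }1<p\le\infty.
\end{equation}
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:Structure} with subscripts. Put $\delta=\|D\|_\infty$ and $\zeta=(e-\delta)_+\in Z$. Since $v_1-\zeta\le G_1$ and $v_2+\zeta=\max(v_2,v_1-\delta)\le G_2$, the two inequalities \eqref{eq:Multiplier} add up to
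\[
\|\zeta'\|_2^2\le(\lambda_1-\lambda_2)\int_I\zeta\,dx.
\]
The function $\zeta$ vanishes at a zero of $e$, so $\|\zeta\|_\infty^2\le2\|\zeta'\|_2^2$. This and the symmetric argument give
\begin{equation}\label{eq:OneSided}
-\delta-4(\lambda_2-\lambda_1)_+\le e\le\delta+4(\lambda_1-\lambda_2)_+,
\end{equation}
which proves \eqref{eq:ESup} in the mixed case.

In the Dirichlet case we may assume $\lambda_1\le\lambda_2$. Then $e\le\delta$ and $\int_Ie\,dx=0$, so $\|e\|_1\le4\delta$. The function $G_2-v_2$ has mean at least $1/\Lambda$, and $\|(G_2-v_2)'\|_2\le2\Lambda$. It is therefore positive on an open interval $I_0\subset I$ of length $\min(1,\Lambda^{-4}/4)$. On $I_0$ we have $v_2''=-\lambda_2$ and $v_1''\ge-\lambda_1$ as distributions. Let $\chi\in C_c^\infty(I_0)$ be a rescaled standard bump with $\chi\ge0$ and $\int\chi\,dx=1$. Then
\[
\lambda_2-\lambda_1\le(e,\chi'')\le C_\Lambda\delta,
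\]
and \eqref{eq:ESup} follows from \eqref{eq:OneSided}.

For \eqref{eq:ELp} we adapt the argument behind the min-max formula of isotonic regression (cf.\ \cite{RWD}). Let $m(x)$ be the supremum of the means of $|D'|$ over the closed subintervals of $[-1,1]$ that contain $x$. At almost every $x\in I$ the functions $v_i$ and $G_i$ are differentiable and $|D'(x)|\le m(x)$. We claim that at such a point
\begin{equation}\label{eq:Pointwise}
\varphi_1'(x)-\varphi_2'(x)\le m(x)+2|\lambda_1-\lambda_2|.
\end{equation}
If $\cA_1\cap[-1,x]=\emptyset$, then $\varphi_1'(x)=0\le\varphi_2'(x)$. If $\cA_2\cap[x,1]=\emptyset$ in the Dirichlet case, then $\varphi_1'(x)\le2\lambda_1$ and $\varphi_2'(x)=2\lambda_2$. In both situations \eqref{eq:Pointwise} holds.

Otherwise let $a$ be the largest point of $\cA_1\cap[-1,x]$, and let $b$ be the smallest point of $(\cA_2\cup\{1\})\cap[x,1]$. Then
\[
e(a)\ge D(a)\qquad\text{and}\qquad e(b)\le D(b).
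\]
(If $b\notin\cA_2$, we are in the mixed case, $b=1$ and $e(1)=D(1)=0$.) If $a=b$, both functions $G_i-v_i$ have a minimum at $x$, so $e'(x)=D'(x)$ and \eqref{eq:Pointwise} holds. Let $a<b$. The convex function $\varphi_1$ is affine on $[a,x]$, and the convex function $\varphi_2$ is affine on $[x,b]$. Hence $\varphi_1'\ge\varphi_1'(x)$ and $\varphi_2'\le\varphi_2'(x)$ a.e.\ on $(a,b)$, and
\[
\varphi_1'(x)-\varphi_2'(x)\le\frac1{b-a}\int_a^b(\varphi_1-\varphi_2)'\,dt
\le\frac{D(b)-D(a)}{b-a}+2|\lambda_1-\lambda_2|.
\]
This proves \eqref{eq:Pointwise}. By symmetry, $|e'|\le m+4|\lambda_1-\lambda_2|$ a.e. We conclude with \eqref{eq:ESup} and the Hardy--Littlewood inequality $\|m\|_p\le C_p\|D'\|_p$ for $1<p\le\infty$ \cite[Chapter~I]{Stein}.
\end{proof}

\subsection{Stability of the Optimal Control Problem}
The tracking term is nonlocal in $w$, so the comparison argument above does not apply directly to $\sw(G,r)$. We combine it with an energy estimate.

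\begin{theorem}\label{thm:Stability}
Let $G_i\in\cG_\Lambda$, $\|r_i\|_2\le\Lambda$ and $w_i=\sw(G_i,r_i)$ for $i=1,2$. Then
\[
\|w_1-w_2\|_\infty\le C_\Lambda\big(\|G_1-G_2\|_\infty+\|r_1-r_2\|_2\big).
\]
If in addition $G_1(1)=G_2(1)$ in the mixed case, then for $1<p\le\infty$
\[
\|w_1'-w_2'\|_p\le C_{\Lambda,p}\big(\|G_1-G_2\|_{W^{1,p}(I)}+\|r_1-r_2\|_2\big).
\]
\end{theorem}

\begin{proof}
Put $\delta=\|G_1-G_2\|_\infty+\|r_1-r_2\|_2$ and
\[
Q_i=T(r_i-Sw_i),\qquad\hat Q=T(r_2-Sw_1),\qquad\hat w=\hat Q+E(G_2-\hat Q).
\]
Comparison with $G_i-\ell(G_i)$ gives $\|w_i'\|_2\le C_\Lambda$. As $T$ maps into $W$, the functions $G_i-Q_i$ and $G_2-\hat Q$ lie in $\cG_{\Lambda'}$, with $\Lambda'$ depending only on $\Lambda$ and $\beta$. From \eqref{eq:T}, \eqref{eq:FixedPoint} and \eqref{eq:ESup} we get $\|\hat w-w_1\|_\infty\le C_\Lambda\delta$.

The functions $\hat w$ and $w_2$ are the projections of $\hat Q$ and $Q_2$ onto $\{v\in W:v\le G_2\}$ in the inner product $(v',z')$. Therefore
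\begin{align*}
\beta\|\hat w'-w_2'\|_2^2&\le\beta(\hat Q'-Q_2',\hat w'-w_2')\\
&=\big(S(w_2-w_1),S(\hat w-w_2)\big)\le\tfrac14\|S(\hat w-w_1)\|_2^2\le C_\Lambda\delta^2.
\end{align*}
The first estimate follows by \eqref{eq:Poincare}. It implies $\|Q_1-Q_2\|_{W^{1,\infty}(I)}\le C_\Lambda\delta$, and the second estimate follows from \eqref{eq:FixedPoint} and \eqref{eq:ELp}.
\end{proof}

\section{The Discrete Problem}\label{sec:Discrete}
Let $\cT_h$ be any partition of $I$, with nodes $-1=x_0<\dots<x_n=1$ and largest element length $h$. Let $V_h\subset V$ consist of the $C^1$ piecewise cubics. The method of \cite{BSW1} is
\begin{equation}\label{eq:DP}
\bar y_h=\argmin_{y\in K_h}J(y),\qquad K_h=\{y\in V_h:y'(x_i)\le\psi(x_i),\ 0\le i\le n\},
\end{equation}
with the discrete control $\bar u_h=-\bar y_h''-f$.

We denote piecewise linear and cubic Hermite interpolation by $P_h$ and $\Pi_h$. The $L_2$ projections onto piecewise constants and onto discontinuous piecewise linear functions are $A_h$ and $R_h$. They are bounded in $L_p$ on each element, uniformly in $1\le p\le\infty$ and in the element. Integration by parts shows that
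\[
(P_hv)'=A_hv',\qquad(\Pi_hz)''=R_hz'',
\]
and clearly $\Pi_hK\subset K_h$. We also put $\osc_p(v)=\|v-A_hv\|_p$.

The averaged control and its state $y_h^*\in V$ are defined by
\begin{equation}\label{eq:Averaged}
u_h^*=A_h\bar u_h,\qquad-(y_h^*)''=u_h^*+f.
\end{equation}

\subsection{The Discrete Karush-Kuhn-Tucker Conditions}
Since \eqref{eq:DP} has finitely many affine constraints, there are numbers $\nu_i\ge0$, with $\nu_i=0$ unless $\bar y_h'(x_i)=\psi(x_i)$, such that
\begin{equation}\label{eq:DKKT}
(\bar y_h-y_d,z)+\beta(\bar y_h''+f,z'')=-\beta\sum_i\nu_iz'(x_i)\qquad\forall\,z\in V_h.
\end{equation}
By \eqref{eq:Poincare} we have $J(\bar y_h)\le J(\Pi_hy_0)\le B^2/2$, where
\begin{equation}\label{eq:B}
B=\|y_d\|_2+2\|\psi_0'\|_2+\sqrt\beta\,\big(\|f\|_2+\|\psi_0'\|_2\big).
\end{equation}
Take $z=\Pi_hy_0-\bar y_h$ in \eqref{eq:DKKT}. By convexity the left-hand side is at most $J(\Pi_hy_0)$, and $z'(x_i)\le-\sigma$ whenever $\nu_i>0$. With $Q_h=T(y_d-\bar y_h)$ and \eqref{eq:T}, we obtain
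\begin{equation}\label{eq:Apriori}
\sigma\sum_i\nu_i\le\frac{B^2}{2\beta},\qquad
\max\big(\|Q_h'\|_\infty,\|Q_h''\|_\infty\big)\le\frac{3B}\beta.
\end{equation}

Let $\lambda_h=\frac12\sum_i\nu_i$ in the Dirichlet case and $\lambda_h=0$ in the mixed case. In both cases $0\le\lambda_h\le C$. Define $\tilde w\in W$ and $\tilde y\in V$ by
\begin{equation}\label{eq:wTilde}
\tilde w'(x)=Q_h'(x)-\lambda_h(x+1)+\sum_{x_i<x}\nu_i,\qquad\tilde y=S(\tilde w-F).
\end{equation}
Since $(x+1,v')=2v(1)-\int_Iv\,dx$, we have for both boundary conditions
\begin{equation}\label{eq:wTildeEq}
(\tilde w'-Q_h',v')=-\sum_i\nu_iv(x_i)\qquad\forall\,v\in W.
\end{equation}
The next lemma rests on the classical nodal exactness of one dimensional finite elements (cf.\ \cite{Tong}).

\begin{lemma}\label{lem:Interpolant}
We have $\bar y_h=\Pi_h\tilde y$. In particular $\tilde w(x_i)\le g(x_i)$, with equality if $\nu_i>0$. Moreover
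\begin{equation}\label{eq:Close1}
\|\tilde y-\bar y_h\|_2+\|\tilde y'-(y_h^*)'\|_\infty+h\|\tilde w'+u_h^*\|_\infty\le Ch^2,
\end{equation}
and, for $1<p\le\infty$ and $f\in L_p(I)$,
\begin{equation}\label{eq:Close2}
\begin{aligned}
\|\tilde y''-\bar y_h''\|_p&\le C\big(h+\osc_p(f)\big),\\
\|\tilde y'-\bar y_h'\|_\infty&\le C\big(h^2+h^{1-\frac1p}\osc_p(f)\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Comparing \eqref{eq:DKKT} with \eqref{eq:wTildeEq} for $v=z'$, we find $(\tilde y''-\bar y_h'',z'')=0$ for all $z\in V_h$. Here $z''$ runs through all discontinuous piecewise linear functions. Thus $\bar y_h''=R_h\tilde y''=(\Pi_h\tilde y)''$, and so $\bar y_h=\Pi_h\tilde y$.

On each element $\tilde w''=Q_h''-\lambda_h$ is bounded by $C$. Hence
\begin{equation}\label{eq:wInterp}
\|\tilde w-P_h\tilde w\|_\infty+h\osc_\infty(\tilde w')\le Ch^2.
\end{equation}
We have $u_h^*=-A_h\tilde w'$, and therefore $(y_h^*)'+F=P_h\tilde w-\ell(P_h\tilde w)$. So \eqref{eq:wInterp} bounds the last two terms of \eqref{eq:Close1}.

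Finally, with $\mathrm{Id}$ the identity,
\[
\tilde y''-\bar y_h''=(\mathrm{Id}-R_h)\big[(\tilde w'-A_h\tilde w')-(f-A_hf)\big].
\]
This gives the first estimate in \eqref{eq:Close2}. Since $\tilde y-\bar y_h$ and its derivative vanish at the nodes, integration over one element gives the second estimate, and also $\|\tilde y-\bar y_h\|_2\le h^2\|\tilde y''-\bar y_h''\|_2\le Ch^2$.
\end{proof}

\subsection{An Intermediate Error Estimate}
Both $\bar w$ and $\tilde w$ solve continuous problems, and we have some freedom in choosing their obstacles.

\begin{lemma}\label{lem:Intermediate}
Let $G$ and $G+\rho$ belong to $\cG_\Lambda$, with $\rho(1)=0$ in the mixed case. Suppose that
\[
\bar w\le G\le g\ \text{ and }\ \tilde w\le G+\rho\ \text{ on }[-1,1],\qquad G+\rho\le g\ \text{ at the nodes}.
\]
Then, for $1<p\le\infty$,
\[
\|\bar w-\tilde w\|_\infty\le C_\Lambda\big(h^2+\|\rho\|_\infty\big),\qquad
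\|\bar w'-\tilde w'\|_p\le C_{\Lambda,p}\big(h^2+\|\rho\|_{W^{1,p}(I)}\big).
\]
\end{lemma}

\begin{proof}
Replacing $g$ by $G$ shrinks the feasible set but keeps $\bar w$ in it, so $\bar w=\sw(G,r_d)$. If $v\in W$ and $v\le G+\rho$, then \eqref{eq:wTildeEq} and Lemma~\ref{lem:Interpolant} give
\[
(\tilde w'-Q_h',v'-\tilde w')=\sum_i\nu_i\big(g(x_i)-v(x_i)\big)\ge0.
\]
Moreover $Q_h=T(\tilde r-S\tilde w)$ with $\tilde r=r_d+\tilde y-\bar y_h$. Hence $\tilde w=\sw(G+\rho,\tilde r)$ by \eqref{eq:VI}. Since $\|\tilde r-r_d\|_2\le Ch^2$ by \eqref{eq:Close1}, Theorem~\ref{thm:Stability} applies.
\end{proof}

\subsection{Arbitrary Meshes}\label{subsec:Arbitrary}
Let $\psi=\psi_0\in H^1(I)$ and $f,\psi'\in L_p(I)$, and put
\[
\omega_p=\osc_p(f)+\osc_p(\psi').
\]
We choose
\[
G=g,\qquad\rho=\big[(\tilde w-g)-P_h(\tilde w-g)\big]_+.
\]
The function $\rho$ is nonnegative and vanishes at the nodes, and $\tilde w\le g+\rho$ because $P_h(\tilde w-g)\le0$. By \eqref{eq:wInterp} and H\"older's inequality,
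\[
\|\rho'\|_2\le C,\qquad\|\rho'\|_p\le Ch+\omega_p,\qquad\|\rho\|_\infty\le Ch^2+h^{1-\frac1p}\omega_p.
\]
As $\ell(g+\rho)\ge\ell(g)=\sigma$, Lemma~\ref{lem:Intermediate} applies with $\Lambda=C$. We combine it with \eqref{eq:Close2} and the identities
\begin{equation}\label{eq:Split}
\bar y'-\bar y_h'=(\bar w-\tilde w)+(\tilde y'-\bar y_h'),\qquad\bar u-\bar u_h=-(\bar y-\bar y_h)''.
\end{equation}
This proves our first main result.

\begin{theorem}\label{thm:Arbitrary}
Let $y_d,f\in L_2(I)$ and $\psi\in H^1(I)$, with $\int_I\psi\,dx>0$ in the Dirichlet case and $\psi(1)\ge0$ in the mixed case. If $1<p\le\infty$ and $f,\psi'\in L_p(I)$, then on every mesh
\[
\|\bar y-\bar y_h\|_{W^{1,\infty}(I)}\le C\big(h^2+h^{1-\frac1p}\omega_p\big),\qquad
\|\bar u-\bar u_h\|_p\le C_p(h+\omega_p).
\]
\end{theorem}

On any mesh we have $\osc_2(v)\le Ch^s\|v\|_{H^s(I)}$ for $0\le s\le1$, by interpolation between $s=0$ and $s=1$. If $v$ has bounded variation, then $\osc_2(v)=O(h^{\frac12})$ and $\osc_\infty(v)=O(1)$. If $v$ is Lipschitz, then $\osc_\infty(v)=O(h)$. Hence we have the following rates.

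\begin{corollary}\label{cor:Rates}
Under the assumptions of Theorem~\ref{thm:Arbitrary}, the errors are bounded as follows, with constants that also depend on the indicated norms of $f$ and $\psi'$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
$f$ and $\psi'$ belong to&$\|\bar y-\bar y_h\|_{W^{1,\infty}(I)}$&$\bar u-\bar u_h$\\\hline
$H^s(I)$, $0\le s\le1$&$O(h^{s+\frac12})$&$O(h^s)$ in $L_2(I)$\\
$BV(I)$&$O(h)$&$O(h^{\frac12})$ in $L_2(I)$\\
$W^{1,\infty}(I)$&$O(h^2)$&$O(h)$ in $L_\infty(I)$\\\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
Under the two sets of hypotheses in \cite{BSW1}, the state converges with the orders $1-\epsilon$ and $\frac32$. This confirms the higher order noted in \cite[Remarks~3.2 and 3.4]{BSW1}. The second row gives the rates reported for \cite[Table~4.2]{BSW1}. The third row gives those reported for \cite[Tables~4.3 and 4.4]{BSW1} and \cite[Table~4.1]{BSW2}.
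\end{remark}

\subsection{Meshes Adapted to the Data}\label{subsec:Adapted}
We now assume only \eqref{eq:Data}, so that $\sigma>0$. With $B$ from \eqref{eq:B}, fix a number
\begin{equation}\label{eq:M}
M>\frac{3B}\beta+\frac{B^2}{2\beta\sigma}.
\end{equation}
In this subsection $C$ may also depend on $M$. Both $\lambda_h(x+1)$ and $\sum_{x_i<x}\nu_i$ lie between $0$ and $\sum_i\nu_i$. Thus \eqref{eq:Apriori} and \eqref{eq:wTilde} show that, on every mesh,
\begin{equation}\label{eq:Semiconvex}
|\tilde w'|\le M\quad\text{a.e.},\qquad\tilde w''\ge-M\quad\text{as a distribution on }I.
\end{equation}

Let $\Gamma(x)=g(x)+Mx^2$. For an integer $N\ge1$ and $k=-N,\dots,N$, put $s_k=4Mk/N$ and choose
\begin{equation}\label{eq:Nodes}
\xi_k\in\argmin_{x\in[-1,1]}\big[\Gamma(x)-s_kx\big].
\end{equation}
The minimum is attained because $\Gamma$ is lower semicontinuous. The \emph{adapted mesh} $\cT^N$ has the nodes $\xi_k$ and $k/N$ for $|k|\le N$. It has at most $4N+1$ elements, and $h\le1/N$. The construction is inspired by the approximation of convex bodies by polytopes due to Dudley \cite{Dudley} and Bronshtein and Ivanov \cite{BI}.

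Let $\hat\Gamma$ be the supremum of the affine functions $L\le\Gamma$ with $|L'|\le4M$. It is the largest convex minorant of $\Gamma$ with Lipschitz constant at most $4M$. The Lipschitz function $\hat g=\hat\Gamma-Mx^2\le g$ will replace $g$ in the analysis.

\begin{lemma}\label{lem:Defect}
On $\cT^N$, the function $\rho=(\tilde w-\hat g)_+$ satisfies
\[
\|\rho\|_\infty\le2MN^{-2},\qquad\|\rho'\|_\infty\le4MN^{-1}.
\]
\end{lemma}

\begin{proof}
Put $\Phi=\tilde w+Mx^2$, so that $\rho=(\Phi-\hat\Gamma)_+$. By \eqref{eq:Semiconvex} we have $\Phi''\ge M$ and $|\Phi'|\le3M$. Also $\Phi(\xi_k)\le\Gamma(\xi_k)$, because $\xi_k$ is a node.

Let $\Phi$ and $\hat\Gamma$ be differentiable at $x\in I$, and let $d_k=\xi_k-x$. By \eqref{eq:Nodes}, the line with slope $s_k$ through $(\xi_k,\Gamma(\xi_k))$ lies below $\Gamma$ and hence below $\hat\Gamma$. Thus
\begin{equation}\label{eq:Support}
\Gamma(\xi_k)\le\hat\Gamma(x)+s_kd_k.
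\end{equation}
By convexity, the left-hand side is at least $\Phi(x)+\Phi'(x)d_k+\frac M2d_k^2$, and also at least $\hat\Gamma(x)+\hat\Gamma'(x)d_k$. For every $k$ we therefore have
\begin{equation}\label{eq:TwoInequalities}
\Phi(x)-\hat\Gamma(x)\le\big(s_k-\Phi'(x)\big)d_k-\frac M2d_k^2,\qquad
\big(s_k-\hat\Gamma'(x)\big)d_k\ge0.
\end{equation}
Choose $k$ with $|s_k-\Phi'(x)|\le2M/N$. The first inequality gives $\Phi(x)-\hat\Gamma(x)\le2M/N^2$.

Suppose now that $\Phi(x)>\hat\Gamma(x)$. Then $(s_k-\Phi'(x))d_k>0$ for every $k$. By the second inequality in \eqref{eq:TwoInequalities}, no $s_k$ lies strictly between $\Phi'(x)$ and $\hat\Gamma'(x)$. Both slopes belong to $[-4M,4M]$, so they differ by at most $4M/N$. Since $\rho'=0$ a.e.\ where $\rho=0$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:Regularity}
We have $|\bar w'|\le M$, $\bar w''\ge-M$ and $\bar w\le\hat g$. In the Dirichlet case, $\ell(\hat g)\ge1/C$.
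\end{lemma}

\begin{proof}
Let $N\to\infty$. The solutions $\bar y_h$ on $\cT^N$ are bounded in $H^2(I)$, so a subsequence converges to some $y\in V$, weakly in $H^2(I)$ and strongly in $C^1[-1,1]$. By \eqref{eq:Close2} with $p=2$, the corresponding functions $\tilde w$ converge uniformly to $y'+F$. Lemma~\ref{lem:Defect} gives $y'+F\le\hat g\le g$, so $y\in K$. Furthermore
\[
J(y)\le\liminf J(\bar y_h)\le\lim J(\Pi_h\bar y)=J(\bar y).
\]
Hence $y=\bar y$ and $\bar w\le\hat g$, and the bounds \eqref{eq:Semiconvex} pass to the limit.

In the Dirichlet case, $\psi_0+F-\bar w$ has mean $\sigma$, and its derivative is bounded by $C$ in $L_2(I)$. Thus $g-\bar w\ge\sigma/2$ on an interval of length at least $1/C$. Choose a smooth $\chi$ supported in that interval with
\[
0\le\chi\le\sigma/2,\qquad|\chi'|\le M,\qquad|\chi''|\le M,\qquad\ell(\chi)\ge1/C.
\]
Then $\bar w+\chi+Mx^2$ is a convex minorant of $\Gamma$ with Lipschitz constant at most $4M$. So $\hat g\ge\bar w+\chi$ and $\ell(\hat g)\ge1/C$.
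\end{proof}

Take $G=\hat g$ and $\rho=(\tilde w-\hat g)_+$. Then $G+\rho=\max(\hat g,\tilde w)$ does not exceed $g$ at the nodes. In the mixed case $\hat g(1)\ge\bar w(1)=0=\tilde w(1)$, so $\rho(1)=0$. By Lemmas~\ref{lem:Defect} and \ref{lem:Regularity}, all hypotheses of Lemma~\ref{lem:Intermediate} hold with $\Lambda=C$, and
\[
\|\bar w-\tilde w\|_\infty\le CN^{-2},\qquad\|\bar w'-\tilde w'\|_\infty\le CN^{-1}.
\]
Together with \eqref{eq:Close1}, \eqref{eq:Close2} and \eqref{eq:Split}, this proves our second main result.

\begin{theorem}\label{thm:Adapted}
Let $y_d,f\in L_2(I)$, let $\psi$ satisfy \eqref{eq:Data}, and let $M$ satisfy \eqref{eq:M}. For both boundary conditions and every $N\ge1$, the functions defined by \eqref{eq:DP} and \eqref{eq:Averaged} on the mesh $\cT^N$ satisfy
\[
\|\bar u-u_h^*\|_\infty\le CN^{-1},\qquad
\|\bar y-y_h^*\|_{W^{1,\infty}(I)}+\|\bar y-\bar y_h\|_2\le CN^{-2}.
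\]
The constant depends only on $\beta$, $\|y_d\|_2$, $\|f\|_2$, $\|\psi_0'\|_2$, $\sigma$ and $M$. If $f$ is Lipschitz, the same bounds hold with $(\bar y_h,\bar u_h)$ in place of $(y_h^*,u_h^*)$, and $C$ then also depends on $\|f'\|_\infty$.
\end{theorem}

\begin{remark}\label{rem:Inexact}
Suppose the points $\xi_k$ attain the minimum values in \eqref{eq:Nodes} only up to $N^{-2}$. Then \eqref{eq:Support} holds with the extra term $N^{-2}$, so $\|\rho\|_\infty\le(2M+1)N^{-2}$, and still $\|\rho'\|_\infty\le C$. The state estimates are therefore unchanged. For $e=\bar w-\tilde w$, the supremum and the total variation of $e'$ are bounded by $C$, by \eqref{eq:Semiconvex} and Lemma~\ref{lem:Regularity}. Integration by parts gives $\|e'\|_2^2\le C\|e\|_\infty$, and hence $\|\bar u-u_h^*\|_2\le CN^{-1}$.
\end{remark}

\section{Sharpness of the Estimates}\label{sec:Sharp}
All lower bounds come from one family of problems with known solutions. In this section the positive constants $c$ and $C$ may depend on the example.

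\begin{example}\label{ex:Family}
Let $\gamma$ be one of the following functions:
\begin{itemize}
\item[(a)] $\gamma(x)=4|x-\frac13|^\alpha$, where $\frac12<\alpha\le2$;
\item[(b)] $\gamma(x)=4(x-\frac13)^2+\theta(x)$, where $\theta\in C_c^2(\frac13,\frac12)$ and $|\theta''|\le1$.
\end{itemize}
Define $\varphi$ by $\varphi(-1)=0$ and $\varphi'=\min(2,(\gamma')_+)$. Then $\varphi$ is convex, and there is $t\in[\frac13,1)$ such that
\[
\varphi=0<\gamma\ \text{on }[-1,\tfrac13),\qquad
\varphi=\gamma\ \text{on }[\tfrac13,t],\qquad
\varphi'=2<\gamma'\ \text{on }(t,1].
\]
Let $\lambda=1$ in the Dirichlet case and $\lambda=0$ in the mixed case. With $\kappa=\ell(\varphi-\lambda q)$, set
\[
w=\varphi-\lambda q-\kappa,\qquad\psi=\gamma-\lambda q-\kappa,\qquad f=0,\qquad y_d=Sw.
\]
Then $\psi\in H^1(I)$ and $\ell(\psi)=\ell(\gamma-\varphi)>0$. If $\zeta\in W$ and $w+\zeta\le\psi$, then $\zeta\le0$ on $[\frac13,t]$, which supports the measure $\varphi''\ge0$. Hence
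\[
(w',\zeta')=(2-2\lambda)\zeta(1)+\lambda\int_I\zeta\,dx-\int_I\zeta\,d\varphi'=-\int_I\zeta\,d\varphi'\ge0.
\]
By \eqref{eq:VI} with $Q=0$, the solution is $\bar w=w$ and $\bar y=y_d$.
\end{example}

The mechanism in the next theorem is that of the counterexamples in \cite{CM}: the mesh misses an extremum of the obstacle.

\begin{theorem}\label{thm:LowerUniform}
In case {\rm(a)}, on the uniform meshes with $h=2^{-j}$ and $j$ large, we have $\|\bar y-\bar y_h\|_1\ge ch^\alpha$. If $\alpha=2$, then also $\|\bar u-\bar u_h\|_1\ge ch$.
\end{theorem}

\begin{proof}
Put $\eta=\|\bar y-\bar y_h\|_1$. Since $\beta Q_h'''=\bar y-\bar y_h$, we have $\|Q_h\|_{W^{2,\infty}(I)}\le C\eta$. By Section~\ref{subsec:Arbitrary}, $\eta\to0$ and $\tilde w\to\bar w\ne0$ uniformly. For small $h$ some $\nu_i$ is therefore positive, since otherwise $\tilde w=Q_h$.

Let $x_i$ be the first node with $\nu_i>0$. Then $\tilde w(x_i)=\psi(x_i)$. Since $\psi-\bar w\ge\frac49$ on $[-1,0]$, we have $x_i>0$ for small $h$. By \eqref{eq:wTilde} there is a constant $\kappa_h$ such that
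\begin{equation}\label{eq:Left}
\tilde w=Q_h-\lambda_hq-\kappa_h\qquad\text{on }[-1,x_i].
\end{equation}
Because $\Pi_h$ reproduces cubics,
\[
\bar y_h-\bar y=\Pi_hSQ_h+(\lambda-\lambda_h)Sq+(\kappa-\kappa_h)(x+1)\qquad\text{on }[-1,0].
\]
The functions $Sq$ and $x+1$ are linearly independent there, so $|\lambda-\lambda_h|+|\kappa-\kappa_h|\le C\eta$. Evaluating \eqref{eq:Left} at $x_i$ now gives $\gamma(x_i)\le C\eta$. Every node has distance at least $h/3$ from $\frac13$, and hence $\eta\ge ch^\alpha$.

Let $\alpha=2$. Then $\eta\le Ch^2$ by Corollary~\ref{cor:Rates}. Since $\bar y_h''=R_h\tilde w'$, on every element in $(\frac13,\frac12)$ we have
\[
\bar y''-\bar y_h''=(8-\lambda+\lambda_h)x+\text{constant}+O(h^2).
\]
The slope is at least $7$. So each of these elements contributes at least $ch^2$ to $\|\bar u-\bar u_h\|_1$, and there are at least $c/h$ of them.
\end{proof}

\begin{remark}
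In case (a), $\psi'\in H^s(I)$ whenever $\alpha>s+\frac12$. Thus the exponent $s+\frac12$ in \eqref{eq:New1} cannot be increased for any $s\in[0,1]$, even if the error is measured in $L_1(I)$. In particular, $f\in H^1(I)$ and $\psi\in H^2(I)$ do not imply second order convergence of the state. The choices $\alpha=1$ and $\alpha=2$ show that the other two state estimates in Corollary~\ref{cor:Rates} are sharp. For $\alpha\le1$ the control jumps at $\frac13$, so neither $\bar u_h$ nor $u_h^*$ converges in $L_\infty(I)$ on these meshes.
\end{remark}

Finally, no choice of mesh or of fixed polynomial degree improves the exponents in Theorem~\ref{thm:Adapted}.

\begin{theorem}\label{thm:LowerAll}
For each boundary condition there are data satisfying \eqref{eq:Data}, with $f=0$ and $\psi\in C^2[-1,1]$, that have the following property. If $v_N$ are piecewise polynomials of fixed degree with at most $N$ pieces, then for every $\epsilon>0$
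\[
\limsup_{N\to\infty}N^{2+\epsilon}\|\bar y'-v_N\|_1=\limsup_{N\to\infty}N^{1+\epsilon}\|\bar u-v_N\|_1=\infty.
\]
\end{theorem}

\begin{proof}
In case (b) of Example~\ref{ex:Family}, take
\[
\theta(x)=\chi(x)\sum_{i\ge1}2^{-i}n_i^{-2}\cos(n_ix),\qquad n_i=2^{i^2}.
\]
Here $\chi\in C_c^\infty(\frac13,\frac12)$ is a positive constant on an interval $I_0$ and is so small that $|\theta''|\le1$. As $\bar y'=\bar w$ and $\bar u=-\bar w'$, it suffices to bound $\|\bar w^{(j)}-v_N\|_1$ from below for $j=0,1$.

Fix $m\ge3$ larger than the degree, and let $\Delta$ be the $m$th forward difference with step $\tau=\pi/n_k$. Consider $\Delta\bar w^{(j)}(x)$ at points with $[x,x+m\tau]\subset I_0$. The operator $\Delta$ annihilates the polynomial part. It also annihilates the terms with $i>k$, because $n_i/n_k$ is even. It multiplies the $k$th term by $(-2)^m$. The terms with $i<k$ contribute at most
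\[
C\sum_{i<k}2^{-i}n_i^{j-2}(n_i/n_k)^m\le Cn_k^{j-2}\,\frac{n_{k-1}}{n_k}\le C4^{-k}n_k^{j-2}.
\]
For large $k$ we thus have $|\Delta\bar w^{(j)}|\ge c\,2^{-k}n_k^{j-2}$ on a set of measure at least $|I_0|/2$. On the other hand, $\Delta v_N$ vanishes outside a set of measure at most $Nm\tau$. For $N=\lfloor|I_0|n_k/(4\pi m)\rfloor$ it follows that
\[
\|\bar w^{(j)}-v_N\|_1\ge c\,2^{-k}N^{j-2}.
\]
Since $2^{-k}N^\epsilon\to\infty$ along this sequence, the theorem follows.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusion}
On a mesh chosen without regard to the data, the smoothness of $f$ and $\psi$ limits the accuracy of the Hermite method. After $O(N)$ nodes are placed according to \eqref{eq:Nodes} and the control is averaged, the method has the same orders for all data satisfying \eqref{eq:Data} as it has for smooth data. Only one quadratic program is solved.

We have assumed exact integration of the data and exact solution of \eqref{eq:DP}. The adapted mesh may contain very short elements, and we have not studied the conditioning of the discrete problem. The proofs concern a one-sided constraint and use the convexity in Lemma~\ref{lem:Structure} and the nodal exactness in Lemma~\ref{lem:Interpolant}. They do not extend directly to higher dimensions.

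\appendix
\section{Optimality Conditions for the Obstacle Problem}\label{app:KKT}
We prove Lemma~\ref{lem:Structure}. In the mixed case, \eqref{eq:Multiplier} with $\lambda=0$ is the variational inequality for $E(G)$. In the Dirichlet case, the function
\[
\mu(t)=\inf\Big\{\tfrac12\|z'\|_2^2:\ z\in H^1(I),\ z\le G,\ \int_Iz\,dx=t\Big\}
\]
is finite and convex on $(-\infty,2\ell(G)]$. It has a subgradient $\lambda$ at the interior point $0$. Hence $v$ minimizes $\frac12\|z'\|_2^2-\lambda\int_Iz\,dx$ over all $z\le G$ in $H^1(I)$, which gives \eqref{eq:Multiplier}. The choice $z=v-1$ shows that $\lambda\ge0$.

In either case take $z=v-\zeta$ in \eqref{eq:Multiplier}. Since $(q',\zeta')=2\zeta(1)-\int_I\zeta\,dx$, we obtain
\begin{equation}\label{eq:Test}
(\varphi',\zeta')\le2\lambda\zeta(1)\qquad\forall\,\zeta\in Z,\ \zeta\ge0.
\end{equation}
Equality holds if the support of $\zeta$ in $[-1,1]$ does not meet $\cA$, because then $v+\epsilon\zeta\le G$ for small $\epsilon>0$. Test functions with compact support in $I$ show that $\varphi$ is convex, and affine on each component of $[-1,1]\setminus\cA$.

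Let $0\le\chi\in C_c^\infty(I)$. The choice $\zeta(x)=\int_x^1\chi\,dt$ in \eqref{eq:Test} gives $(\varphi',\chi)\ge0$, with equality if $\chi$ is supported in a component that contains $-1$. In the Dirichlet case, the choice $\zeta=S\chi$ gives $(\varphi'-2\lambda,\chi)\le0$, with equality if $\chi$ is supported in a component that contains $1$. This proves the remaining assertions.

\end{document}
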